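# Gradient Temporal-difference Learning under Arbitrary Behavior: An Exact Tracking Criterion and a Sharp Growth Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient-TD algorithms are known to converge off-policy when one fixed behavior policy generates the data. In this article we remove that assumption for linear GTD(λ), run with proportional step sizes and without projection. The behavior may be any function of the history that keeps the importance sampling ratios bounded, and the value function need not be representable. On almost every trajectory on which the projected Bellman equation has a unique, possibly moving, asymptotic solution, the algorithm tracks that solution. More generally, its distance from any sequence of weights chosen in hindsight is controlled by that sequence's projected Bellman error. This holds on exactly those trajectories on which any estimator could have such a guarantee. On all other trajectories the weights grow at most as the square root of the summed step sizes, and both the order and the constant of this bound are attained. The required step-size ratio is also sharp.

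**Keywords:** Temporal-difference learning, Gradient descent, Off-policy, Eligibility traces, History-dependent behavior, Projected Bellman error

## 1. Issues in off-policy learning with changing behavior

Off-policy learning lets an agent evaluate one policy while it acts for other purposes. Gradient-TD methods (Sutton et al. 2009, Maei 2011) do this at a cost linear in the number of weights. Our starting point is the main convergence theorem, Theorem 3, of the manuscript *Gradient-descent Algorithms for Approximate Policy Evaluation by Dynamic Programming and Temporal-difference Learning*, which we cite as GDA. It concerns GTD(0), also called TDC, under a fixed ergodic behavior policy. If the ratio $\eta$ of the two step sizes exceeds an explicit $\eta_{\min}$, then the projected Bellman error (PBE) tends to zero with probability one. Later analyses cover eligibility traces (Yu 2017), most recently with unbounded traces and no projection (Liu, Chen & Zhang 2025, Mahadevan et al. 2026). All of them keep the behavior fixed. A learning agent rarely does, and this raises three issues.

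One is what to assume about the behavior. We assume only that the importance sampling ratios are known and bounded. The behavior may depend discontinuously on the weights, or be chosen by an adversary. It need not mix, converge, change slowly, or visit every state.

Another is what the algorithm should converge to. The solution of the projected Bellman equation depends on the state distribution, so it moves when the behavior does. We measure the PBE on the states visited in a moving window, and compare the algorithm with arbitrary sequences of weights.

The last is what happens when the data do not determine a solution. Even in a two-state problem, a changing behavior can approach a distribution at which the projected Bellman equation is singular.

Theorem 1 addresses all three. It gives a necessary and sufficient condition, on the individual trajectory, for a tracking bound. It shows that the PBE vanishes even without that condition if the value function is representable. It also bounds the growth of the weights in every case. Theorem 2 shows that its threshold on $\eta$ is sharp, and Section 7 shows that its growth bound is sharp. Figure 1 compares the scope of these results with earlier ones.

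| | GDA | Yu 2017 | Liu et al. 2025 | Mahadevan et al. 2026 | This article |
|---|---|---|---|---|---|
| No projection | ✓ | in part | ✓ | ✓ | ✓ |
| Unbounded traces | ✖ | ✓ | ✓ | ✓ | ✓ |
| Singular matrices | ✖ | ✓ | ✖ | ✖ | ✓ |
| History-dependent behavior | ✖ | ✖ | ✖ | ✖ | ✓ |
| Moving solution | ✖ | ✖ | ✖ | ✖ | ✓ |

Figure 1: Almost sure guarantees for gradient-TD methods. Liu et al. treat the GTD2 form of the update. Mahadevan et al. let the step-size ratio diverge, whereas GDA and this article hold it constant.

## 2. Markov decision processes with history-dependent behavior

Consider a finite MDP $\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$ with $\gamma\in[0,1)$. The target policy $\pi$ has transition matrix $P$, expected rewards $r_\pi$ and value function $v_\pi$. The feature vectors $\phi(s)\in\mathbb R^n$ are arbitrary and form the rows of $\Phi$. The trace parameter is $\lambda\in[0,1]$.

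For each state $s$, let $\mathcal M(s)$ be a nonempty polytope of action distributions $\mu$, each satisfying $\pi(s,a)\le\bar\rho\,\mu(a)$ for all $a$. It may consist of all such distributions, or of only one. Let $\mathcal F_t$ be a filtration that includes the history through $S_t$. A *behavior* is any sequence of $\mathcal F_t$-measurable choices $\mu_t\in\mathcal M(S_t)$.

Given $\mathcal F_t$, the action $A_t$ has law $\mu_t$. Given $\mathcal F_t$ and $A_t$, the next state has law $p(\cdot|S_t,A_t)$, and $R_{t+1}$ has mean $r(S_t,A_t)$ and uniformly bounded second moment. Write $\phi_t\doteq\phi(S_t)$ and $\rho_t\doteq\pi(S_t,A_t)/\mu_t(A_t)$.

Call a stationary policy $\mu$ *admissible* if $\mu(s,\cdot)\in\mathcal M(s)$ for all $s$. Let $\mathcal D$ be the set of all stationary distributions of admissible policies. Since $P\le\bar\rho P_\mu$ entrywise,

$$d^\top P\le\bar\rho\,d^\top,\qquad\forall d\in\mathcal D.\tag{1}$$

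The step sizes $\alpha_t>0$ are deterministic and nonincreasing, with

$$\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^q<\infty\quad\text{for some }q\in(1,2]\text{ such that }\gamma\lambda\bar\rho^{\,1-1/q}<1.\tag{2}$$

For $\lambda=0$ one may take $q=2$. Step sizes of order $1/t$ satisfy (2) for every $\lambda$ and $\bar\rho$.

We write $|\cdot|$ for the Euclidean norm and $1_s$ for the unit vector of state $s$. The letter $K$ denotes constants that may change from line to line.

## 3. Objectives for changing behavior

### 3.1 Projected Bellman error

Let $P^\lambda\doteq\gamma(1-\lambda)(I-\gamma\lambda P)^{-1}P$ and $r^\lambda\doteq(I-\gamma\lambda P)^{-1}r_\pi$. The multi-step Bellman error is

$$\bar\delta_\theta\doteq r^\lambda-(I-P^\lambda)\Phi\theta=(I-P^\lambda)(v_\pi-\Phi\theta).$$

For any nonnegative weighting $d$ of the states, put $D\doteq\operatorname{diag}(d)$, $\|x\|_d^2\doteq x^\top Dx$, and

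$$A(d)\doteq\Phi^\top D(I-P^\lambda)\Phi,\qquad b(d)\doteq\Phi^\top Dr^\lambda,\qquad C(d)\doteq\Phi^\top D\Phi .$$

These are linear in $d$. The PBE is the squared $d$-norm of the projection of $\bar\delta_\theta$ onto the span of the features:

$$J_d(\theta)\doteq\max_w\big[2w^\top(b(d)-A(d)\theta)-w^\top C(d)w\big]=\|\bar\delta_\theta\|_d^2-\min_w\|\bar\delta_\theta-\Phi w\|_d^2.\tag{3}$$

Let $J_d^0$ denote the same objective with all rewards set to zero.

**Lemma 1 (Regularity of the PBE)** *For $d$ in any bounded set:*

*(i) $|b(d)-A(d)\theta|^2\le KJ_d(\theta)$, and $J_d(\theta)=0$ if and only if $A(d)\theta=b(d)$.*

*(ii) $|J_d(\theta+v)^{1/2}-J_d(\theta)^{1/2}|\le J_d^0(v)^{1/2}\le K|v|$.*

*(iii) $J$ and $J^0$ are jointly continuous in $(d,\theta)$.*

**Proof** Part (i) follows from the first form in (3), and (ii) is the triangle inequality for the projection. For fixed $\theta$, the first form is lower semicontinuous in $d$. If $d'\to d$, then $d'\ge(1-o(1))d$ componentwise. Hence the minimum in the second form is lower semicontinuous, and $J_d(\theta)$ is upper semicontinuous. Together with (ii), this gives (iii). ■

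### 3.2 The running PBE and identifiability

Define the clock $\tau_t\doteq\sum_{k<t}\alpha_k$, and let $[\sigma]$ be the $t$ with $\tau_t\le\sigma<\tau_{t+1}$. The state occupancy of a window, and the *running PBE* with horizon $H$, are

$$\nu_{t,T}\doteq\int_{\tau_t}^{\tau_t+T}1_{S_{[\sigma]}}\,d\sigma,\qquad J_{t,H}(\theta)\doteq\max_{0\le T\le H}J_{\nu_{t,T}}(\theta).$$

Under a fixed ergodic behavior with stationary distribution $d$, we have $\nu_{t,T}\to Td$ (Lemma 5). In that case $J_{t,1}$ tends to the usual objective $J_d$.

A sequence $(\vartheta_t)$ is an *asymptotic solution* on a trajectory if $J_{t,H}(\vartheta_t)\to0$ for every $H$. It is *unique* if every other asymptotic solution differs from it by $o(1)$.

A trajectory is *identifying* if there are $H,\kappa>0$ such that, for all large $t$,

$$\max_{0\le T\le H}|A(\nu_{t,T})v|\ge\kappa|v|,\qquad\forall v\in\mathbb R^n.\tag{4}$$

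This condition concerns only the trajectory that occurred. It allows both $A$ and $C$ to be singular for the distribution in force at every moment, provided that no null vector persists.

## 4. Gradient temporal-difference learning without stationarity

Starting from arbitrary $\theta_0,w_0$ and $e_{-1}=0$, linear GTD(λ) with step-size ratio $\eta>0$ is

$$
\begin{aligned}
e_t&=\rho_t(\phi_t+\gamma\lambda e_{t-1}),\qquad\delta_t=R_{t+1}+\gamma\theta_t^\top\phi_{t+1}-\theta_t^\top\phi_t,\\
\theta_{t+1}&=\theta_t+\alpha_t\big[\delta_te_t-\gamma(1-\lambda)(e_t^\top w_t)\phi_{t+1}\big],\\
w_{t+1}&=w_t+\eta\alpha_t\big[\delta_te_t-\omega_t(\phi_t^\top w_t)\phi_t\big].
\end{aligned}\tag{5}
$$

GDA takes $\omega_t=\rho_t$ in GTD(0) and $\omega_t=1$ in GTD(λ). We allow either choice. Our threshold is

$$\eta_*\doteq\min\{\eta'\ge0:\ w^\top(\eta'C(d)+A(d))w\ge0\ \text{ for all }w\in\mathbb R^n,\ d\in\mathcal D\}.\tag{6}$$

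It is always finite (Theorem 2), and in the setting of GDA it equals $\eta_{\min}$. For $\eta>\eta_*$ put $m\doteq1-\eta_*/\eta\in(0,1]$.

We use the change of variables from Lim and Lee's (2023) analysis of fixed behavior:

$$u\doteq\theta-w/\eta,\qquad z\doteq(u,w),\qquad\|z\|^2\doteq|u|^2+|w|^2/\eta .$$

The inner product of this norm is written $\langle\cdot,\cdot\rangle$. Then (5) reads $z_{t+1}=z_t+\alpha_t(\hat G_tz_t+\hat g_t)$, with coefficients determined by the observed data. We will compare these coefficients with

$$G(d)\doteq\begin{pmatrix}0&A(d)^\top\\-\eta A(d)&-\eta C(d)-A(d)\end{pmatrix},\qquad g(d)\doteq\begin{pmatrix}0\\\eta b(d)\end{pmatrix}.$$

### 4.1 Averaging the noise

We need three definitions, applied entrywise to vectors and matrices.

- A *noise* is a sequence $\Xi_t=M_{t+1}+U_t-U_{t+1}$, where $M$ is a martingale difference sequence, $U$ is adapted, and both are bounded in $L^q$.
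- An adapted sequence $F_t$ is *slow* if, almost surely, it is bounded and $\sum_t|F_{t+1}-F_t|^2<\infty$.
- A sequence $\zeta_t$ is *negligible* if $\sum_t\zeta_t$ and $\sum_t\zeta_t^2$ converge almost surely.

**Lemma 2 (Averaging)** *If $\Xi_t$ is a noise and $F_t$ is slow, then $\alpha_tF_t\Xi_t$ is negligible.*

**Proof** By clipping $F_t$ at each integer level, we may assume that it has a deterministic bound. If $X_t$ is bounded in $L^q$, then $\sum_t|\alpha_tX_t|^q$ has finite mean, so $\sum_t\alpha_t^2X_t^2<\infty$ almost surely. This applies to $\Xi_t$ and to $U_t$.

For martingale differences $X_k$ and $1\le q\le2$, one has $\mathbb E|\sum X_k|^q\le2\sum\mathbb E|X_k|^q$ (von Bahr & Esseen 1965). Thus $\sum_t\alpha_tF_tM_{t+1}$ is a martingale bounded in $L^q$, and it converges.

Sum the remaining terms by parts. The boundary term $\alpha_tF_tU_t$ tends to zero, and the resulting series is dominated by

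$$\sum_t\alpha_{t+1}|U_{t+1}||F_{t+1}-F_t|+K\sum_t(\alpha_t-\alpha_{t+1})|U_{t+1}|.$$

The first sum is finite by Cauchy–Schwarz. The second has finite mean. ■

**Lemma 3 (Expected update)** *The sequences $\hat G_t-G(1_{S_t})$ and $\hat g_t-g(1_{S_t})$ are noises. Moreover, $|\hat G_t|+|\hat g_t|\le L_t$ for a sequence $L_t$ that is bounded in $L^q$ and almost surely satisfies*

$$\sum_{k=t}^{t'-1}\alpha_kL_k\le K(\tau_{t'}-\tau_t)+o(1)\quad\text{as }t\to\infty,\text{ uniformly in }t'>t.\tag{7}$$

**Proof** Let $f_t\doteq\rho_t(1+\gamma\lambda f_{t-1})$ with $f_{-1}=0$, so that $|e_t|\le Kf_t$. Since $\mathbb E[\rho_t^q|\mathcal F_t]\le\bar\rho^{\,q-1}$,

$$\|f_t\|_{L^q}\le\bar\rho^{\,1-1/q}(1+\gamma\lambda\|f_{t-1}\|_{L^q}).$$

By (2), $f_t$ is bounded in $L^q$.

Let $Y_{t+1}$ be an $\mathcal F_{t+1}$-measurable scalar with uniformly bounded second moment given $\mathcal F_t$, such that $\mathbb E[\rho_tY_{t+1}|\mathcal F_t]=y(S_t)$. Put $\tilde y\doteq(I-\gamma\lambda P)^{-1}y$. Whatever $\mu_t$ is,

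$$\mathbb E\big[e_t(Y_{t+1}+\gamma\lambda\tilde y(S_{t+1}))\,\big|\,\mathcal F_t\big]=(\phi_t+\gamma\lambda e_{t-1})\tilde y(S_t).$$

Hence $e_tY_{t+1}-\phi_t\tilde y(S_t)$ is a noise, with $U_t=\gamma\lambda e_{t-1}\tilde y(S_t)$.

Apply this to $R_{t+1}$ and to the components of $\phi_t$ and $\phi_{t+1}$, and use $I-P^\lambda=(I-\gamma\lambda P)^{-1}(I-\gamma P)$. Up to noises, the four quantities

$$e_tR_{t+1},\qquad e_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad\gamma(1-\lambda)\phi_{t+1}e_t^\top,\qquad\omega_t\phi_t\phi_t^\top$$

equal $b$, $A$, $C-A^\top$ and $C$, evaluated at $1_{S_t}$. The last of these uses only $\mathbb E[\omega_t|\mathcal F_t]=1$. Substitution in (5) proves the first claim.

Take $L_t\doteq K(1+f_{t-1})(1+|R_{t+1}|)$. Then $L_t-\mathbb E[L_t|\mathcal F_t]$ is a noise, and $\mathbb E[L_t|\mathcal F_t]\le K(1+f_{t-1})$. The argument above, with a constant feature and $Y=1$, shows that $f_t-1/(1-\gamma\lambda)$ is a noise. Now (7) follows from Lemma 2 and $\alpha_t\le\alpha_{t-1}$. ■

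### 4.2 Averaging the states

Let $p_t$ be the conditional law of $S_{t+1}$ given $\mathcal F_t$. Then $N_t\doteq p_t-1_{S_t}$ is a noise, with $U_t=-1_{S_t}$. For a fixed policy one would now solve a Poisson equation. We instead solve a system of inequalities that is valid for all behaviors at once. Define

$$\mathcal K\doteq\{c\in\mathbb R^{|\mathcal S|}:c^\top d\ge0\text{ for all }d\in\mathcal D\}.$$

**Lemma 4 (A correction common to all behaviors)** *The set $\mathcal D$ is a polytope. There is a Lipschitz map $h:\mathcal K\to\mathbb R^{|\mathcal S|}$ such that, under every behavior,*

$$c(S_t)\ge-h(c)^\top N_t,\qquad\forall c\in\mathcal K,\ \forall t.\tag{8}$$

**Proof** Let $p_{s,j}$ be the next-state law under the $j$th vertex of $\mathcal M(s)$. The elements of $\mathcal D$ are exactly the state marginals of the probability vectors $(y_{s,j})$ with $\sum_{s,j}y_{s,j}(1_s-p_{s,j})=0$. So $\mathcal D$ is a polytope. By Farkas' lemma, for $c\in\mathcal K$ the system

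$$x(s)-p_{s,j}^\top x\le c(s),\qquad\forall s,j,$$

is feasible. Subtracting a constant gives a solution with $x\le0$.

The nonpositive solutions are closed under componentwise maximum, and each coordinate attains its maximum over them. Hence there is a greatest one, which we call $h(c)$. Each coordinate of $h(c)$ is the value of a linear program whose dual feasible set lies in the nonnegative orthant and does not depend on $c$. The dual optimum is attained at one of finitely many vertices. Each coordinate is therefore a minimum of finitely many linear functions of $c$, and so is Lipschitz.

Finally, $p_t$ is a convex combination of the $p_{S_t,j}$, which gives (8). ■

### 4.3 The limiting dynamics

Call $\nu$ an *occupancy path* if $\nu_T=\int_0^Td_\sigma\,d\sigma$ for a measurable function with values $d_\sigma\in\mathcal D$. Equivalently, $\nu_0=0$ and all difference quotients of $\nu$ lie in $\mathcal D$. Such a path determines the equation

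$$\dot z=G(d_\sigma)z+g(d_\sigma).\tag{9}$$

**Lemma 5 (Limits of the update maps)** *Almost surely, every sequence $t_j\to\infty$ has a subsequence, and an occupancy path $\nu$, with the following two properties, locally uniformly in $T$. First, $\nu_{t_j,T}\to\nu_T$. Second, the composition of the realized affine updates from time $t_j$ to time $[\tau_{t_j}+T]$ converges to the time-$T$ solution map of (9).*

*This solution map is continuous in $\nu$ under uniform convergence on $[0,T]$.*

**Proof** Fix a trajectory on which (7) holds and on which the $\alpha_t$-weighted sums of $N_t$ and of the two noises of Lemma 3 converge. The functions $T\mapsto\nu_{t_j,T}$ are uniformly Lipschitz, so a subsequence has a limit $\nu$. Summing (8) with weights $\alpha_t$ gives $c^\top(\nu_{T'}-\nu_T)\ge0$ for $T<T'$ and $c\in\mathcal K$.

Any probability vector outside $\mathcal D$ has negative inner product with some $c\in\mathcal K$: take a separating functional and subtract a constant. Thus the difference quotients of $\nu$ lie in $\mathcal D$.

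Append a constant coordinate to $z$, absorbing $\hat g$ into $\hat G$ and $g$ into $G$. The composed maps are then matrices satisfying

$$X_j(T)=I+\sum_{t_j\le k<[\tau_{t_j}+T]}\alpha_k\hat G_kX_j(\tau_k-\tau_{t_j}).$$

By (7), on bounded intervals they are uniformly bounded and satisfy $|X_j(T')-X_j(T)|\le K|T'-T|+o(1)$. A further subsequence therefore converges locally uniformly to a Lipschitz function $X$.

In the sum, replace $X_j$ by a step function within $\varepsilon$ of $X$. By (7), the error is at most $K\varepsilon+o(1)$. On each step $[T,T']$, the sum of the $\alpha_k\hat G_k$ tends to $G(\nu_{T'}-\nu_T)$. Letting $\varepsilon\to0$ gives

$$X(T)=I+\int_0^TG(d_\sigma)X(\sigma)\,d\sigma,$$

which has a unique solution. The same argument, with integrals in place of sums, proves the continuity in $\nu$. ■

**Lemma 6 (Solutions without damping)** *Suppose that $z$ solves (9) on $[0,H]$ and that $w^\top C(d_\sigma)w=0$ for almost every $\sigma$. Then $z$ is constant. Moreover, $A(d_\sigma)\theta=b(d_\sigma)$ and $A(d_\sigma)w=0$ for almost every $\sigma$.*

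**Proof** For almost every $\sigma$, we have $\phi(s)^\top w=0$ for all $s$ in the support of $d_\sigma$. Hence $Cw=A^\top w=0$. By (1), that support is closed under $P$, so also $Aw=0$. Thus $\dot u=0$, and $\dot w=\eta(b-A\theta)$ lies in the span of the $\phi(s)$ with $d_\sigma(s)>0$.

A Lipschitz function has zero derivative almost everywhere on its zero set. Applying this to each $\phi(s)^\top w$ shows that $\dot w$ is also orthogonal to that span almost everywhere. Therefore $\dot w=0$. ■

### 4.4 An energy inequality

For any $\vartheta\in\mathbb R^n$, direct calculation gives

$$\big\langle z-(\vartheta,0),\,G(d)z+g(d)\big\rangle=w^\top\big(b(d)-A(d)\vartheta\big)-w^\top\big(C(d)+A(d)/\eta\big)w\doteq\ell(d,w).\tag{10}$$

The right side is linear in $d$ and does not involve $u$. If $\eta>\eta_*$ and $d\in\mathcal D$, then

$$w^\top\big(C(d)+A(d)/\eta\big)w\ge m\,w^\top C(d)w.\tag{11}$$

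Put $\bar J(\vartheta)\doteq\max_{d\in\mathcal D}J_d(\vartheta)$.

**Lemma 7 (Energy)** *Let $\eta>\eta_*$. Fix $\vartheta$ and $a\in[0,m)$, and put $W_t\doteq1+\|z_t-(\vartheta,0)\|^2$. Almost surely there are numbers $\Gamma_t\to1$ such that, for all large $t$,*

$$\Gamma_{t+1}W_{t+1}\le\Gamma_tW_t+\Gamma_{t+1}\alpha_t\left[\frac{\bar J(\vartheta)}{2(m-a)}-2a(\phi_t^\top w_t)^2\right].\tag{12}$$

**Proof** We first show that any polynomial in $z_t$ of degree at most two, divided by $W_t$, is slow. As a function of $z$, the ratio is bounded and its gradient is at most $K/(1+|z|)$. Also $|z_{t+1}-z_t|\le\alpha_tL_t(1+|z_t|)$, and $\sum_t\alpha_t^2L_t^2<\infty$. Once $\alpha_tL_t\le1/2$, the increments of the ratio are at most $K\alpha_tL_t$, as required.

Next define

$$c_t(s)\doteq\frac1{W_t}\left[\frac{\bar J(\vartheta)}{4(m-a)}-a(\phi(s)^\top w_t)^2-\ell(1_s,w_t)\right].$$

For $d\in\mathcal D$, (11) and (3) give

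$$\ell(d,w)+a\,w^\top C(d)w\le w^\top(b(d)-A(d)\vartheta)-(m-a)w^\top C(d)w\le\frac{J_d(\vartheta)}{4(m-a)}.$$

Thus $c_t\in\mathcal K$. Since $c_t$ is slow and $h$ is Lipschitz, $h(c_t)$ is slow.

Expand the square in $W_{t+1}$, and apply (10) and then (8). We obtain

$$W_{t+1}\le(1+\zeta_t)W_t+\alpha_t\left[\frac{\bar J(\vartheta)}{2(m-a)}-2a(\phi_t^\top w_t)^2\right],$$

where

$$\zeta_t\doteq2\alpha_th(c_t)^\top N_t+\frac{2\alpha_t}{W_t}\big\langle z_t-(\vartheta,0),\,(\hat G_t-G(1_{S_t}))z_t+\hat g_t-g(1_{S_t})\big\rangle+K\alpha_t^2L_t^2 .$$

By Lemmas 2 and 3, $\zeta_t$ is negligible. Hence $\Gamma_t\doteq\prod_{k\ge t}(1+\zeta_k)$ is positive for large $t$ and tends to one. Multiplying by $\Gamma_{t+1}$ gives (12). ■

## 5. Convergence of linear GTD(λ)

**Theorem 1 (Convergence under arbitrary behavior)** *Consider (5) for any finite MDP, any features and any behavior, with step sizes as in (2) and $\eta>\eta_*$. The following statements hold with probability one.*

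***(a) Tracking.*** *If the trajectory is identifying with constants $H,\kappa$, then the weights are bounded. For every sequence $(\vartheta_t)$, even one chosen after seeing the whole trajectory,*

$$\limsup_{t\to\infty}\big(|\theta_t-\vartheta_t|^2+|w_t|^2\big)\le K\limsup_{t\to\infty}J_{t,2H}(\vartheta_t).\tag{13}$$

*Here $K$ depends only on $H,\kappa,\eta,\lambda,\pi,\mathcal M$, the features and the MDP. If the trajectory is not identifying, then no sequence $(\theta_t,w_t)$, however computed, satisfies (13) for all $(\vartheta_t)$, for any $H$ and $K$.*

***(b) A common solution.*** *Suppose that $\bar J(\vartheta)=0$ for some $\vartheta$, as holds when $v_\pi=\Phi\vartheta$. Then, whether or not the trajectory is identifying, the weights are bounded and $J_{t,H}(\theta_t)\to0$ for every $H$.*

***(c) Growth.*** *In all cases,*

$$\limsup_{t\to\infty}\frac{|\theta_t-w_t/\eta|^2+|w_t|^2/\eta}{\tau_t}\le\frac{\inf_\vartheta\bar J(\vartheta)}{2(1-\eta_*/\eta)}.\tag{14}$$

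For step sizes of order $1/t$, part (c) says that the weights are $O(\sqrt{\log t})$ whatever the agent does.

**Proof** *Part (c).* Sum (12) with $a=0$ and divide by $\tau_t$. This gives $\limsup_t\|z_t\|^2/\tau_t\le\bar J(\vartheta)/(2m)$. Apply this along a countable minimizing sequence of $\vartheta$.

*Part (b).* With $a=m/2$, (12) shows that $z_t$ is bounded and that $\sum_t\alpha_t(\phi_t^\top w_t)^2<\infty$. Given any $t_j\to\infty$, choose a subsequence as in Lemma 5 along which $z_{t_j}$ also converges.

On the window of length $H$, the iterates converge uniformly to a solution of (9). The sum of $\alpha_k(\phi_k^\top w_k)^2$ over the window converges to $\int_0^Hw^\top C(d_\sigma)w\,d\sigma$, so this integral is zero. By Lemma 6, $\theta\doteq\lim_j\theta_{t_j}$ satisfies $A(\nu_T)\theta=b(\nu_T)$ for all $T\le H$. Lemma 1 gives $J_{t_j,H}(\theta_{t_j})\to0$. Since every sequence has such a subsequence, (b) follows.

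*Part (a), contraction.* Let $\mathcal V$ be the set of occupancy paths on $[0,H]$ such that $\max_{T\le H}|A(\nu_T)v|\ge\kappa|v|$ for all $v$. It is compact under uniform convergence. For $\nu\in\mathcal V$, consider (9) with zero rewards. By (10) and (11),

$$\frac{d}{d\sigma}\|z\|^2\le-2m\,w^\top C(d_\sigma)w.$$

Suppose that $\|z(H)\|=\|z(0)\|$. Lemma 6 then shows that $\theta$ and $w$ are constant, with $A(\nu_T)\theta=A(\nu_T)w=0$ for all $T\le H$. Since $\nu\in\mathcal V$, both vanish. So the linear part of the time-$H$ solution map has norm less than one. By continuity and compactness, these norms have a common bound $\chi<1$ on $\mathcal V$.

*Part (a), tracking.* Let $\varepsilon^2\doteq\limsup_tJ_{t,2H}(\vartheta_t)$, which we may assume finite. By Lemma 1,

$$\max_{T\le2H}|b(\nu_{t,T})-A(\nu_{t,T})\vartheta_t|\le K\varepsilon+o(1).\tag{15}$$

Together with (4), this shows that $\vartheta_t$ is bounded. Put $t^-\doteq[\tau_t-H]$. Uniformly in $T\le H$,

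$$\nu_{t,T}=\nu_{t^-,H+T}-\nu_{t^-,H}+o(1).$$

Applying (15) at both $t$ and $t^-$, and then (4), gives

$$|\vartheta_t-\vartheta_{t^-}|\le K\varepsilon+o(1).\tag{16}$$

Let $\Psi_t$ be the composition of the realized updates from $t^-$ to $t$. By Lemma 5, every subsequence has a further subsequence on which $\vartheta_{t^-}$ tends to some $\vartheta$ and $\Psi_t$ tends to the time-$H$ solution map of some $\nu\in\mathcal V$. For the solution started at $(\vartheta,0)$, the displacement $y\doteq z-(\vartheta,0)$ satisfies

$$y(T)=\int_0^TG(d_\sigma)y(\sigma)\,d\sigma+\big(0,\ \eta[b(\nu_T)-A(\nu_T)\vartheta]\big).$$

By (15) and Gronwall's inequality, $\|y(H)\|\le K\varepsilon$. Hence, along the full sequence, the linear part of $\Psi_t$ has norm at most $\chi+o(1)$, and $\Psi_t$ moves $(\vartheta_{t^-},0)$ by at most $K\varepsilon+o(1)$.

Combining this with (16), the distance $\Delta_t\doteq\|z_t-(\vartheta_t,0)\|$ obeys

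$$\Delta_t\le(\chi+o(1))\Delta_{t^-}+K\varepsilon+o(1).$$

Since $t^-<t$, induction shows that $\Delta_t$ is bounded. Since $t^-\to\infty$, it follows that $\limsup_t\Delta_t\le K\varepsilon/(1-\chi)$, which is (13). The choice $\vartheta_t=0$ has finite $\varepsilon$, so the weights are bounded.

*Part (a), necessity.* If the trajectory is not identifying, there are times $t_1<t_2<\cdots$ and unit vectors $v_{t_j}$ with $\max_{T\le j}|A(\nu_{t_j,T})v_{t_j}|<1/j$. Put $v_t=0$ at all other times. By Lemma 1 and compactness,

$$\max_{T\le H}J^0_{\nu_{t,T}}(v_t)\to0\quad\text{for every }H.\tag{17}$$

Take $\vartheta_t=\pm c\,v_t$. By Lemma 1(ii), the right side of (13) is finite and independent of $c$. For one of the two signs, the left side is at least $c^2$. Let $c\to\infty$. ■

**Corollary 1** *Under the conditions of Theorem 1, with probability one:*

*(i) If the trajectory has a unique asymptotic solution $(\vartheta_t)$, then $\theta_t-\vartheta_t\to0$, $w_t\to0$, and $J_{t,H}(\theta_t)\to0$ for every $H$.*

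*(ii) On an identifying trajectory, $\limsup_t\|\Phi\theta_t-v_\pi\|_\infty\le K\min_\vartheta\|\Phi\vartheta-v_\pi\|_\infty$.*

*(iii) If $A(d)$ is nonsingular for every $d\in\mathcal D$, then the trajectory is identifying, with constants independent of the behavior.*

**Proof** If the trajectory were not identifying, (17) would make $(\vartheta_t+v_t)$ a second asymptotic solution. So (i) follows from (13) and Lemma 1(ii). For (ii), use a constant sequence in (13), and note that $J_{t,2H}(\vartheta)\le8H\|\Phi\vartheta-v_\pi\|_\infty^2$. For (iii), Lemma 5 shows that $\nu_{t,1}$ approaches the compact set $\mathcal D$. ■

For example, suppose that the occupancies drift slowly, in the sense that $\nu_{t,T}-T\nu_{t,1}\to0$ for each $T$, and that $A(\nu_{t,1})^{-1}$ stays bounded. Then the algorithm tracks $A(\nu_{t,1})^{-1}b(\nu_{t,1})$, even if this sequence never converges.

GDA's theorem is the case $\lambda=0$ and $\mathcal D=\{d\}$, with $A(d)$ nonsingular as GDA takes it to be. Its statement does not require monotone step sizes, and in that case our proof of (a) does not either. The noises of Lemma 3 are then martingale differences and $f_t$ is bounded, so it only remains to see that $\sum_t\alpha_t(1_{S_t}-d)$ converges. For an ergodic chain, up to a geometrically small term, $1_{S_t}-d$ is the sum over lags $k<t$ of the martingale differences $\mathbb E[1_{S_t}|\mathcal F_{t-k}]-\mathbb E[1_{S_t}|\mathcal F_{t-k-1}]$. These decay geometrically in $k$, so Doob's maximal inequality can be summed over $k$.

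## 6. The step-size ratio

The threshold (6) is unchanged by an invertible linear transformation of the features. We now bound it by quantities known to the learner, and show that no smaller threshold works in every basis.

**Theorem 2 (Sharpness of the threshold)** *(i) The threshold $\eta_*$ is finite. If $\gamma\lambda\sqrt{\bar\rho}<1$, its supremum over all problems with given $\gamma,\lambda,\bar\rho$ is*

$$\max\left\{0,\ \frac{\gamma\sqrt{\bar\rho}-1}{1-\gamma\lambda\sqrt{\bar\rho}}\right\}.$$

*(ii) Let $0<\eta<\eta_*$ and let all rewards be zero. There are an invertible transformation of the features, an admissible stationary policy and an initial state such that, for Lebesgue-almost all initial weights, $\limsup_t\|z_t\|^2/\tau_t=\infty$ almost surely.*

In particular, for GTD(0), every positive $\eta>\gamma\sqrt{\bar\rho}-1$ suffices in Theorem 1.

**Proof** (i) With $x=\Phi w$, we have $w^\top A(d)w=\|x\|_d^2-x^\top DP^\lambda x$. Entrywise, $P^\lambda\le K\sum_{k=1}^{|\mathcal S|}P^k$, because the right side is positive wherever the left is. By (1), $d^\top P^\lambda\le Kd^\top$. The rows of $P^\lambda$ sum to at most one, so Jensen's inequality gives $\|P^\lambda x\|_d^2\le K\|x\|_d^2$. Thus $\eta_*$ is finite.

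In the same way, $\|Px\|_d\le\sqrt{\bar\rho}\,\|x\|_d$. Summing the series for $P^\lambda$ gives

$$\|P^\lambda x\|_d\le\frac{\gamma(1-\lambda)\sqrt{\bar\rho}}{1-\gamma\lambda\sqrt{\bar\rho}}\,\|x\|_d,$$

which yields the upper bound.

For the lower bound, take states $0,\dots,N$. One action advances cyclically and the other resets to $0$. The target always advances, and the behavior advances with probability $1/\bar\rho$, so that $d(i)\propto\bar\rho^{-i}$. For the single feature $x(i)=\bar\rho^{\,i/2}$,

$$\frac{x^\top DP^kx}{\|x\|_d^2}\ge\bar\rho^{\,k/2}\max\Big\{0,\ 1-\frac k{N+1}\Big\}.$$

Sum the series for $P^\lambda$ and let $N\to\infty$.

(ii) We first record an identity. Let $\mu$ be an irreducible policy with stationary distribution $d$, and put $Z\doteq(I-P_\mu+\mathbf 1d^\top)^{-1}$. If $\mu$ is used at time $t$, then

$$1_{S_t}-d=-Z^\top N_t.\tag{18}$$

Now choose $d\in\mathcal D$ and $w$ with $w^\top(\eta C(d)+A(d))w<0$. By linearity, we may take $d$ to be the stationary distribution of one recurrent class of an admissible policy. Follow that policy from a state in that class, on which (18) applies.

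Replace $\Phi$ by $\Phi B$, where $B$ is invertible, has first column $w$, and has sufficiently small other columns. Then $\operatorname{tr}G(d)=-\operatorname{tr}(\eta C(d)+A(d))>0$.

Each $\hat G_t$ takes finitely many values, and scaling the features by $c$ multiplies it by $c^2$. By avoiding countably many $c$, we make every $I+\alpha_t\hat G_t$ invertible. For large $t$,

$$\log|\det(I+\alpha_t\hat G_t)|=\alpha_t\operatorname{tr}\hat G_t+O(\alpha_t^2L_t^2).$$

By Lemmas 2 and 3 and (18), the product $X_t$ of the first $t$ update matrices satisfies $\log|\det X_t|=\tau_t\operatorname{tr}G(d)+O(1)$ almost surely. The vectors $z_0$ with $X_tz_0=O(\sqrt{\tau_t})$ therefore form a proper subspace. The trajectory does not depend on $z_0$, so Fubini's theorem completes the proof. ■

## 7. Counterexamples to boundedness

By Corollary 1(iii), the weights are bounded under every behavior if $A$ is nonsingular throughout $\mathcal D$. For irreducible problems on which $\det A$ does not vanish identically, we now show that the only alternative is the full growth rate of (14).

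**Theorem 3 (The growth rate is attained)** *Suppose that every admissible policy is irreducible and that $\eta>\eta_*$. Suppose also that $A(d^0)$ is singular and $A(d^1)$ is nonsingular for some $d^0,d^1\in\mathcal D$. Then there are a reward function and a deterministic, convergent sequence of admissible policies with the following properties. GTD(λ) converges under each of these policies held fixed. If the $t$th policy is used at time $t$, then $\liminf_t|\theta_t|^2/\tau_t>0$ almost surely.*

**Proof** Let $\mu^0,\mu^1$ be admissible policies with stationary distributions $d^0,d^1$. Put $d^\epsilon\doteq(1-\epsilon)d^0+\epsilon d^1$. This is the stationary distribution of the admissible policy

$$\mu^\epsilon(s,\cdot)\doteq\frac{(1-\epsilon)d^0(s)\mu^0(s,\cdot)+\epsilon d^1(s)\mu^1(s,\cdot)}{d^\epsilon(s)},$$

which is smooth in $\epsilon$.

The matrix $A(d^\epsilon)^{-1}$ is rational in $\epsilon$ with a pole at zero. On some interval $(0,\epsilon_0]$ it therefore equals $\epsilon^{-k}B_\epsilon$, where $k\ge1$, $B_\epsilon$ is smooth on $[0,\epsilon_0]$, and $B_0\ne0$. The features are linearly independent and $d^\epsilon>0$, so $C(d^\epsilon)$ is uniformly positive definite. We can thus choose the rewards so that $B_0b(d^0)\ne0$. The equilibrium of (9) for $d^\epsilon$ is $\epsilon^{-k}y^\epsilon$, where $y^\epsilon\doteq(B_\epsilon b(d^\epsilon),0)$.

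Along $\dot z=G(d^\epsilon)z$, writing $A=A(d^\epsilon)$, we have for some $c>0$

$$\frac d{d\sigma}\|z\|^2\le-c|w|^2,\qquad\frac d{d\sigma}w^\top Au\le-\frac\eta2|Au|^2+K|w|^2.$$

For a small fixed $a>0$, the form $Q_\epsilon(z)\doteq\|z\|^2+a\,w^\top Au$ lies between $\|z\|^2/2$ and $2\|z\|^2$. Since $|Au|\ge\epsilon^k|u|/K$, after reducing $c$ it satisfies

$$\nabla Q_\epsilon(z)^\top G(d^\epsilon)z\le-c\,\epsilon^{2k}Q_\epsilon(z).\tag{19}$$

At time $t$ use $\mu^{\epsilon_t}$, where $\epsilon_t\doteq\min\{\epsilon_0,(\Lambda/\tau_t)^{1/(2k)}\}$ and $\Lambda$ is a large constant. Define

$$\xi_t\doteq\epsilon_t^kz_t-y^{\epsilon_t},\qquad W_t\doteq1+Q_{\epsilon_t}(\xi_t).$$

In one step, the relative changes of $\epsilon_t$ and $\epsilon_t^k$ are at most $\alpha_t/\tau_t$. Hence, for large $t$ and with $K$ independent of $\Lambda$,

$$W_{t+1}\le W_t+\alpha_t\nabla Q_{\epsilon_t}(\xi_t)^\top\big[\hat G_t(\xi_t+y^{\epsilon_t})+\epsilon_t^k\hat g_t\big]+K\Big(\alpha_t^2L_t^2+\frac{\alpha_t}{\tau_t}\Big)W_t .$$

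Replacing $\hat G_t,\hat g_t$ by $G(d^{\epsilon_t}),g(d^{\epsilon_t})$ turns the bracket into $G(d^{\epsilon_t})\xi_t$. By Lemma 3 and (18), the error of this replacement, divided by $\alpha_tW_t$, is a finite sum of noises times coefficients. Each coefficient is a polynomial in $\xi_t$ of degree at most two, smooth in $\epsilon_t$, divided by $W_t$. These coefficients are slow by the argument of Lemma 7, because eventually $|\xi_{t+1}-\xi_t|\le K\alpha_t(1+L_t)(1+|\xi_t|)$.

Lemma 2 and (19) now give, with $\zeta_t$ negligible,

$$W_{t+1}\le(1+\zeta_t)W_t-\frac{\alpha_t}{\tau_t}\big[(c\Lambda-K)W_t-c\Lambda\big].$$

Remove the factor $1+\zeta_t$ with the tail products $\Gamma_t$, as in Lemma 7. Since $\sum_t\alpha_t/\tau_t=\infty$, for $c\Lambda>K$ we obtain $\limsup_tW_t\le c\Lambda/(c\Lambda-K)$.

A large $\Lambda$ thus makes $\limsup_t|\xi_t|$ as small as we wish. Then $\epsilon_t^k\theta_t$ eventually stays close to the nonzero vector $B_0b(d^0)$, while $\epsilon_t^{2k}=\Lambda/\tau_t$. This proves the growth. Convergence under each fixed $\mu^{\epsilon_t}$ follows from Corollary 1. ■

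**The constant in (14) is attained.** Take two states and two actions, where action $i$ leads to state $i$. The target always takes action 2. Let $\gamma=0.9$, $\lambda=0$, and $\phi(s)=r(s,\cdot)=s$. Allow action 1 any probability in $[1/4,1/3]$. For $d=(\frac13-\epsilon,\frac23+\epsilon)$,

$$A=1.2\,\epsilon,\qquad b=C=3+3\epsilon .$$

Thus $\eta_*=0$. At $\epsilon=0$ the PBE equals 3 for every weight, and $J_d(2.5)=9/C\le3$ throughout $\mathcal D$. So the right side of (14) is $3/2$.

Let $c\doteq\sqrt{3/2}$. For large $t$, take action 1 with probability $\frac13-\epsilon_t$, where $1.2\,\epsilon_t=c/\sqrt{\tau_t}$. With $A$ and $C$ evaluated at $\epsilon_t$, define

$$x_t\doteq\frac1{\sqrt{\tau_t}}\Big(u_t+\frac A{\eta C+A}\,w_t\Big).$$

With the coefficient of $w_t$ held fixed, the expression in parentheses has drift $\eta A(b-Au_t)/(\eta C+A)$ under (9). That coefficient changes by $O(\alpha_t\tau_t^{-3/2})$ per step. By (14), $z_t/\sqrt{\tau_t}$ is bounded, and hence slow, and $u_t/\sqrt{\tau_t}=x_t+o(1)$. Lemmas 2 and 3 and (18) give

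$$x_{t+1}=x_t+\frac{\alpha_t}{\tau_t}\Big[\frac c3(3-cx_t)-\frac{x_t}2+o(1)\Big]+\zeta_t=x_t+\frac{\alpha_t}{\tau_t}\big[c-x_t+o(1)\big]+\zeta_t,$$

with $\zeta_t$ negligible. Adding $\sum_{k\ge t}\zeta_k$ to $x_t$ removes the last term, so $x_t\to c$. Equality therefore holds in (14). This forces $w_t^2/\tau_t\to0$, and so $\theta_t^2/\tau_t\to3/2$ almost surely, for every $\eta>0$.

## 8. Other approaches to changing behavior

Arbitrary sequences of behavior policies are handled in the tabular case by Munos et al. (2016), where the solution does not depend on the behavior. Lehnert and Precup (2015) respond to drift in the sampling distribution by modifying the gradient-TD update. Na and Lee (2026) treat singular problems by regularization, with fixed behavior.

The closest general theory is stochastic approximation with controlled Markov noise (Borkar 2006). The idea of describing limits by stationary occupation measures, used in Lemma 5, comes from there. Its application to TDC by Karmakar and Bhatnagar (2018) assumes bounded iterates. The stability test of Ramaswamy and Bhatnagar (2019) requires a stable differential inclusion built from the updates at individual states. This fails here for $n>1$, because $G(1_s)$ has rank at most two.

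Several other ingredients are borrowed. The quadratic energy is that of Lim and Lee (2023). Conditions of the form (4) originate in adaptive control, where Morgan and Narendra (1977) used them to characterize the stability of deterministic systems with skew-symmetric coupling and constant damping. In our setting the damping also varies and may be singular at every instant, which is the reason for Lemma 6. The inequalities of Lemma 4 are dual to Manne's (1960) linear program for average-cost control. The summation by parts in Lemma 2 follows the Poisson-equation method of Benveniste, Métivier and Priouret (1990).

## 9. Discussion

The convergence of linear GTD(λ) does not depend on a fixed behavior policy. Above the threshold $\eta_*$, the unmodified algorithm finds the asymptotic solution of the projected Bellman equation on almost every trajectory that has exactly one, and it satisfies the tracking bound (13) whenever any estimator can. The weights can still diverge under behavior policies that are individually safe, but no faster than (14).

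Our results concern finite MDPs, a fixed target policy and a constant step-size ratio. They do not settle the boundary case $\eta=\eta_*$. The constant in (13) comes from a compactness argument, and an explicit value would be a first step toward finite-sample bounds.

## References

Benveniste, A., Métivier, M., Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Borkar, V. S. (2006). Stochastic approximation with 'controlled Markov' noise. *Systems & Control Letters 55*:139–145.

GDA. Gradient-descent algorithms for approximate policy evaluation by dynamic programming and temporal-difference learning. Undated manuscript.

Karmakar, P., Bhatnagar, S. (2018). Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. *Mathematics of Operations Research 43*. arXiv:1503.09105.

Lehnert, L., Precup, D. (2015). Policy gradient methods for off-policy control. arXiv:1512.04105.

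Lim, H.-D., Lee, D. (2023). Backstepping temporal difference learning. *International Conference on Learning Representations*. arXiv:2302.09875.

Liu, S. D., Chen, S., Zhang, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *Journal of Machine Learning Research 26*. arXiv:2401.07844.

Maei, H. R. (2011). *Gradient Temporal-Difference Learning Algorithms*. PhD thesis, University of Alberta.

Mahadevan, V., Chen, C., Liu, S. D., Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

Manne, A. S. (1960). Linear programming and sequential decisions. *Management Science 6*:259–267.

Morgan, A. P., Narendra, K. S. (1977). On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$. *SIAM Journal on Control and Optimization 15*:163–176.

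Munos, R., Stepleton, T., Harutyunyan, A., Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. arXiv:1606.02647.

Na, H., Lee, D. (2026). R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599.

Ramaswamy, A., Bhatnagar, S. (2019). Stability of stochastic approximations with 'controlled Markov' noise and temporal difference learning. *IEEE Transactions on Automatic Control 64*. arXiv:1504.06043.

Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, Cs., Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *Proceedings of the 26th International Conference on Machine Learning*, pp. 993–1000.

von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics 36*:299–303.

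Yu, H. (2017). On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.
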